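# Coefficient Growth and Partial Rescaling in the Rescaled Pure Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that rescaling the output of the Pure Greedy Algorithm at only some of its steps can give a worse convergence rate than never rescaling. The cause is the growth of the coefficients, whose exact order we find. When rescaling is switched off at an arbitrary moment, we determine exactly when the worst-case exponent drops below that of the pure algorithm, and by how much.

## 1. Introduction

Greedy algorithms approximate an element $f$ of a Hilbert space by adding one term from a dictionary $\mathcal D$ at a time. They are usually compared on the class $\mathcal A_1(\mathcal D)$ generated by the closed convex hull of $\pm\mathcal D$, where the best possible rate is $m^{-1/2}$.

For the Pure Greedy Algorithm (**PGA**), DeVore and Temlyakov [2] proved the rate $m^{-1/6}$. The exponent was raised to $11/62$ in [4], and to $0.182\ldots$ by Sil'nichenko [9]. Following the lower estimates in [6, 5], Klusowski and Siegel [3] showed that the last exponent is sharp.

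Petrova [7] observed that the rate $m^{-1/2}$ is restored if each new approximant is multiplied by the scalar that brings it closest to $f$. This is the Rescaled Pure Greedy Algorithm (**RPGA**); see [1] for further developments.

A rescaling never increases the error. It is therefore natural to expect that rescaling at some of the steps gives a rate between those of the **PGA** and the **RPGA**. We ask whether this is so, and find that it is not. To describe the results, let $\|f\|=1$ and $|f|_{\mathcal A_1}\le1/\alpha$, where $0<\alpha<1$.

We first prove that the absolute values of the coefficients produced by $m$ steps of the **RPGA** have sum at most
$$C(\alpha)\,m^{\frac1{1+\alpha^2}} .$$
For each $\alpha$ there is an example in which every single coefficient grows at this rate.

Next, suppose that we rescale up to some step and then continue with the **PGA**. For $\alpha<0.390\ldots$, the largest possible error after a total of $m$ steps has the exact order
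$$m^{-\frac{1+\alpha^2}{6+2\alpha^2}} .\tag{1.1}$$
This exponent is smaller than $0.182\ldots$ and tends to $1/6$ as $\alpha\to0$. For the remaining $\alpha$ there is no loss in the exponent. Thus the DeVore–Temlyakov exponent, which is not sharp for the **PGA**, is the best one valid for all $\alpha$ here. The same is true of Temlyakov's exponent $t/(4+2t)$ [10] for the weak algorithm with parameter $t$.

The loss can also recur. We construct one dictionary, one $2$-sparse element and one set of rescaling steps for which the exponent in (1.1) is attained along a subsequence.

We know of no earlier study of partial rescaling. The closest result on coefficients that we know is due to Siegel and Xu [8]: the iterates of the Orthogonal Greedy Algorithm cannot in general be bounded in $\mathcal A_1(\mathcal D)$. The idea of building a dictionary around a prescribed sequence of residuals comes from [6, 5, 3].

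Section 2 contains notation and auxiliary facts. The coefficients are estimated in §3, and partial rescaling is treated in §4. In §5 we bound the coefficients in Banach spaces.

## 2. Notation and Preliminaries

All spaces are real. A dictionary $\mathcal D$ is a set of unit vectors with dense span. We denote by $|\cdot|_{\mathcal A_1}$ the gauge of the closed convex hull of $\pm\mathcal D$. In a Hilbert space $H$ we put $\rho(g):=\sup_{\varphi\in\mathcal D}|\langle g,\varphi\rangle|$, so that
$$|\langle g,h\rangle|\le\rho(g)\,|h|_{\mathcal A_1}.$$

Given a set $\mathcal S\subset\mathbb N$ and $t\in(0,1]$, we consider the following algorithm.

**PGA**$(\mathcal S,t,\mathcal D)$:

- **Step 0:** Put $f_0:=0$ and $r_0:=f$.
- **Step $m$:** If $r_{m-1}\ne0$, select $\varphi_m\in\mathcal D$ with $|\langle r_{m-1},\varphi_m\rangle|\ge t\rho(r_{m-1})$, and put
$$\lambda_m:=\langle r_{m-1},\varphi_m\rangle,\qquad \hat f_m:=f_{m-1}+\lambda_m\varphi_m .$$
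- Let $s_m:=\langle f,\hat f_m\rangle/\|\hat f_m\|^2$ if $m\in\mathcal S$, and $s_m:=1$ otherwise. Put $f_m:=s_m\hat f_m$ and $r_m:=f-f_m$.
- Once the residual vanishes, take $\lambda_m=0$ and $s_m=1$ at all later steps.

Steps outside $\mathcal S$ are called *pure*, and any admissible sequence of selections is a *realization*. For $t=1$, the sets $\mathcal S=\emptyset$ and $\mathcal S=\mathbb N$ give the **PGA** and the **RPGA**. We write
$$e_m:=\|r_m\|,\quad a_m:=e_m^2,\quad \Delta_m:=a_{m-1}-a_m,\quad \mu_m:=|\lambda_m|,\quad S_m:=s_1\cdots s_m ,$$
with $S_0:=1$. The coefficient of $\varphi_k$ in $f_m$ is $\lambda_ks_k\cdots s_m$, and hence
$$|f_m|_{\mathcal A_1}\le L_m:=\sum_{k=1}^m\mu_k\,|s_k\cdots s_m| .$$

Throughout, $0<\alpha<1$ and
$$\gamma:=t(1+\alpha^2),\qquad \beta(\nu):=\frac{\nu}{2(2+\nu)} .$$
Unless stated otherwise, the positive constants $c,C$ and those in $\asymp$ depend only on $\alpha$, $t$ and $\nu$.

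The next two facts are contained in Theorem 4.1 and Lemma 2.2 of [7].

**Theorem 2.1.** *If $\mathcal S=\mathbb N$, then $e_m\le t^{-1}|f|_{\mathcal A_1}m^{-1/2}$.*

**Lemma 2.2.** *If $a_0\le1$ and $0\le a_{m+1}\le a_m(1-ca_m^p)$ with $c,p>0$, then $a_m\le C(c,p)\,m^{-1/p}$.*

Let $\nu_t$ be the smallest positive root of
$$\nu\,\bigl(\theta-1+\theta^{-1-\nu}\bigr)=t,\qquad\text{where }\ \theta=(1+\nu)^{1/(2+\nu)} .\tag{2.1}$$
This $\theta$ minimizes the bracket over $\theta\ge1$, and the minimum is less than $1$. Hence $t<\nu_t\le\nu_1=1.152\ldots$. The number $\beta(\nu_1)=0.182\ldots$ is Sil'nichenko's exponent.

We need his estimate in a form that involves both norms of the initial element, in the spirit of [11]. The lemma rests on the ideas of [4, 9], and we prove it for completeness.

**Lemma 2.3.** *Let $\mathcal S=\emptyset$, $0<\nu<\nu_t$ and $|r_0|_{\mathcal A_1}\le B$. Then $a_N|r_N|_{\mathcal A_1}^\nu\le C(\nu,t)\,a_0B^\nu$ for all $N$.*

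**Proof:** Take $\theta$ from (2.1), and $\varepsilon\in(0,1)$ such that
$$h:=\theta-1+\theta^{-1-\nu}+\varepsilon<t/\nu .$$
Since $\nu<6/5$, we have $\theta\ge\nu$. Therefore $\theta h\ge\theta(\theta-1)+1-\nu(\theta-1)\ge1$.

Put $b_n:=B/\varepsilon+\mu_1+\dots+\mu_n$. Then $|r_n|_{\mathcal A_1}\le b_n$ and $\mu_n\le\varepsilon b_0$. For $n\le m$,
$$ta_n=t\langle r_n,r_n-r_m\rangle+t\langle r_m,r_n\rangle\le\mu_{n+1}(b_m-b_n)+\mu_{m+1}b_n .$$
Let $\ell(x):=\mu_{n+1}$ on $[b_n,b_{n+1})$, and $\ell(x):=0$ for $x\ge\sup b_n$. The function $A(x):=a_0-\int_{b_0}^x\ell$ satisfies $A(b_n)=a_n$.

Apply the last inequality with $x\in[b_n,b_{n+1})$ and $\theta x\in[b_m,b_{m+1})$, letting $m\to\infty$ if $\theta x\ge\sup b_n$. This gives
$$tA(x)\le(\theta-1+\varepsilon)\,x\ell(x)+x\ell(\theta x).\tag{2.2}$$
Set $J:=\nu\int_{b_0}^{b_N}A(x)x^{\nu-1}dx$ and $I:=\int_{b_0}^{b_N}\ell(x)x^\nu dx$. Integration by parts shows that
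$$0\le I=J+a_0b_0^\nu-a_Nb_N^\nu .$$
We multiply (2.2) by $x^{\nu-1}$, integrate, and use $\int_{b_N}^\infty\ell\le a_N$ to obtain
$$\frac t\nu J\le hI+\theta^{-1}a_Nb_N^\nu\le h\,(J+a_0b_0^\nu).$$
Thus $J\le Ca_0b_0^\nu$, and so $a_Nb_N^\nu\le J+a_0b_0^\nu\le Ca_0B^\nu$. $\Box$

## 3. The coefficients in the Hilbert space case

In this section $\mathcal S=\mathbb N$, $\|f\|=1$ and $|f|_{\mathcal A_1}\le1/\alpha$. Since $r_m\perp f_m$, we have, as in [7],
$$\langle r_m,f\rangle=a_m,\qquad\|f_m\|^2=1-a_m,\qquad\mu_{m+1}\ge t\rho(r_m)\ge t\alpha a_m .\tag{3.1}$$
In particular, $\|f-\hat f_m\|^2\le1-t^2\alpha^2$ for $m\ge1$. It follows that $1/2\le s_m\le C$ and $\|f_m\|\ge t\alpha$.

Put $\sigma_m:=1-1/s_m$ and $\tilde\sigma_m:=\sigma_m\|f_m\|$. Then $f_m-\hat f_m=\sigma_mf_m$, and so
$$\Delta_m=\mu_m^2+\tilde\sigma_m^2,\qquad|\log s_m-\tilde\sigma_m|\le C\sigma_m^2+|\sigma_m|a_m\le C\Delta_m .\tag{3.2}$$

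Estimating each $s_m$ separately leads to an exponent that is unbounded as $\alpha\to0$. We estimate their product instead, using earlier residuals as test functionals.

**Lemma 3.1.** *If $0\le n<m$ and $a_m>0$, then $S_m/S_n\le C(a_n/a_m)^{1/\gamma}$.*

**Proof:** By Theorem 2.1, after discarding a bounded number of factors we may assume that $a_n\le1/16$. Then $\mu_k\le1/4$ for $k>n$. Let $P:=\log(S_m/S_n)$. All sums below run over $n<k\le m$.

For $n\le k\le m$, define
$$Y_k:=\{f\}\cup\{r_j/\rho(r_j):n\le j\le k\},\qquad\frac1{\alpha_k}:=\max_{y\in Y_k}\langle y,f\rangle,\qquad B_k:=\max_{y\in Y_k}\langle y,f_k\rangle .$$
Each $y\in Y_k$ has $\rho(y)\le1$, and so $\alpha\le\alpha_k\le\rho(r_k)/a_k$.

If $y\in Y_j$ and $j\le k$, then (3.1) and the Cauchy–Schwarz inequality give $|\langle y,r_k\rangle|\le\langle y,f\rangle\,e_k/e_j$. Hence $B_k\le2/\alpha$ and $\alpha_jB_k\ge1-e_k/e_j$. Since also $B_k\ge1-a_k\ge1/2$, we get
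$$\frac1{B_k}\le\alpha_j+\frac{2e_k}{e_j},\qquad n\le j\le k .\tag{3.3}$$
The definition of $f_k$ gives $B_k\ge s_k(B_{k-1}-\mu_k)$. Taking logarithms, summing, and using $\sum\mu_k^2\le1$, we find
$$P\le\sum\frac{\mu_k}{B_{k-1}}+C .\tag{3.4}$$

Let $\tau_k:=\mu_{n+1}+\dots+\mu_k$, with $\tau_n=0$, and let $k(\tau):=k$ for $\tau\in[\tau_k,\tau_{k+1})$. Put
$$T:=\tau_m,\qquad U:=\sum(\alpha_{k-1}-\alpha)\mu_k=\int_0^T(\alpha_{k(\tau)}-\alpha)\,d\tau .$$
By (3.1), $a_k\le a_{k-1}(1-t\alpha\mu_k)$, and so $e_k/e_j\le\exp(-t\alpha(\tau_k-\tau_j)/2)$.

We use (3.3) with $k=k(\tau)$ and $j=k((1-\alpha^2)\tau)$. Then $\tau_k-\tau_j\ge\alpha^2\tau-1$, so the term $e_k/e_j$ has a bounded integral. Integrating over $[0,T]$ and inserting the result in (3.4), we obtain
$$(1-\alpha^2)P\le(1-\alpha^2)\alpha T+U+C .\tag{3.5}$$

On the other hand, $\mu_k\ge t\alpha_{k-1}a_{k-1}$ and $\tilde\sigma_k^2/\mu_k\ge2\alpha\tilde\sigma_k-\alpha^2\mu_k$. Therefore
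$$\frac{\Delta_k}{ta_{k-1}}\ge\alpha_{k-1}\Bigl(\mu_k+\frac{\tilde\sigma_k^2}{\mu_k}\Bigr)\ge(\alpha_{k-1}-\alpha)\mu_k+(1-\alpha^2)\alpha\mu_k+2\alpha^2\tilde\sigma_k .$$
We sum these inequalities and apply (3.2) and (3.5):
$$\frac1t\log\frac{a_n}{a_m}\ge U+(1-\alpha^2)\alpha T+2\alpha^2P-C\ge(1+\alpha^2)P-C .\qquad\Box$$

**Theorem 3.2.** *If $\mathcal S=\mathbb N$, $\|f\|=1$ and $|f|_{\mathcal A_1}\le1/\alpha$, then*
$$L_m\le C\min\{m,\,e_m^{-2}\}^{1/\gamma},\qquad m=1,2,\dots$$

**Proof:** By (3.1), $\mu_k\le\Delta_k/(t\alpha a_{k-1})$. If $a_m>0$, then Lemma 3.1 and $1/\gamma\ge1/2$ give
$$L_m\le Ca_m^{-1/\gamma}\sum_{k\le m}\Delta_ka_{k-1}^{-1/2}\le Ca_m^{-1/\gamma}.$$
Now let $n\le m$ be the largest index with $a_n\ge1/m$. Then $\sum_{k=n+2}^m\Delta_k\le1/m$. By (3.2) and the Cauchy–Schwarz inequality,
$$\sum_{k=n+1}^m(\mu_k+|\log s_k|)\le C .$$
Since $L_k=s_k(L_{k-1}+\mu_k)$, we conclude that $L_m\le C(L_n+1)\le Cm^{1/\gamma}$. $\Box$

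The next theorem shows that this order is exact.

**Theorem 3.3.** *For all $\alpha$ and $t$ there are a dictionary $\{\varphi_k\}_{k\ge1}$ and an element $f$, with $\|f\|=1$ and $|f|_{\mathcal A_1}=1/\alpha$, such that $\varphi_1,\varphi_2,\dots$ is a realization for $\mathcal S=\mathbb N$ and*
$$e_m\asymp m^{-1/2},\qquad S_m\asymp m^{1/\gamma}.\tag{3.6}$$
*In particular, for each fixed $k$ the coefficient of $\varphi_k$ in $f_m$ grows like $m^{1/\gamma}$. For $t=1$ this is the only realization.*

**Proof:** We choose the numbers $a_m,s_m$ first, then the residuals, and finally the dictionary.

*The numbers.* Let $\eta:=t\alpha^2$, so that $\gamma=t+\eta$. Consider the equations
$$a-a'=(t\alpha a)^2+\sigma^2(1-a'),\qquad\sigma(1-a')=\eta a'(1-\sigma)+a-a' .\tag{3.7}$$
By the implicit function theorem, they have a solution $(\sigma,a')$ that is analytic in $a$ near $0$, with
$$\sigma=\eta a+O(a^2),\qquad a-a'=\eta\gamma a^2+O(a^3).\tag{3.8}$$

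Fix a small $a_1>0$. For $m\ge2$, let $(\sigma_m,a_m)$ be the solution for $a=a_{m-1}$, and put
$$\lambda_m:=t\alpha a_{m-1},\qquad s_m:=(1-\sigma_m)^{-1},\qquad s_1:=1 .$$
Below, $o(1)$ denotes a quantity that tends to $0$ as $a_1\to0$, uniformly in all indices. By (3.8),
$$a_m^{-1}-a_{m-1}^{-1}=\eta\gamma+o(1),\qquad\gamma\log s_m=\log(a_{m-1}/a_m)+O(a_{m-1}^2).$$
This gives (3.6), with constants that depend also on $a_1$.

*The residuals.* Define a symmetric kernel by
$$R(n,m):=a_m\bigl(1+\eta-\eta S_n/S_m\bigr),\qquad1\le n\le m .$$
We claim that, with $c_0:=(t-\eta)/(2\gamma)$, the kernel
$$R(n,m)-a_na_m-c_0\,a_{\max(n,m)}\tag{3.9}$$
is positive semidefinite. It tends to $0$ as $\max(n,m)\to\infty$. So it suffices to prove the claim for its mixed second differences, indexed by $n,m\ge2$.

For $R$, the difference at $n<m$ equals $\eta x_ny_m$, where
$$x_n:=S_n-S_{n-1}>0,\qquad y_m:=a_{m-1}/S_{m-1}-a_m/S_m>0 .$$
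On the diagonal it equals $\Delta_m-2\eta\sigma_ma_m=(2c_0+o(1))\Delta_m$. Moreover,
$$x_my_m=\sigma_m(s_ma_{m-1}-a_m)=o(1)\Delta_m,\qquad\frac{x_m}{y_m}=S_m^2\,\frac{G(a_{m-1})}{a_{m-1}},$$
where $G$ is analytic and $G(0)=1/(1+\gamma)$. Hence $x_m/y_m$ increases with $m$, and $x_ny_m=y_ny_m\min\{x_n/y_n,\,x_m/y_m\}$ for $n\le m$. The last expression is a positive semidefinite kernel. Thus the difference matrix of $R$ dominates $(2c_0-o(1))\operatorname{diag}(\Delta_m)$.

The difference matrix of $a_na_m$ is $(\Delta_n\Delta_m)$, which is dominated by $a_1\operatorname{diag}(\Delta_m)$. That of $a_{\max(n,m)}$ is $\operatorname{diag}(\Delta_m)$. The claim follows for small $a_1$.

Consequently, there are a unit vector $f$ and vectors $\xi_n\perp f$ with $\langle\xi_n,\xi_m\rangle=R(n,m)-a_na_m$. Let $H$ be their closed span, and put $r_n:=a_nf+\xi_n$ and $f_n:=f-r_n$. Then
$$\langle r_n,r_m\rangle=R(n,m),\qquad\langle r_n,f\rangle=\|r_n\|^2=a_n,\qquad r_n\perp f_n .$$

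*The dictionary.* Let $\varphi_1:=f_1/\|f_1\|$. For $m\ge2$, define $\varphi_m$ by
$$\lambda_m\varphi_m:=f_m/s_m-f_{m-1}=r_{m-1}-\hat r_m,\qquad\hat r_m:=(1-\sigma_m)r_m+\sigma_mf .\tag{3.10}$$
These vectors have dense span, since $f_n\to f$. The two equations (3.7) say precisely that
$$\|\hat r_m\|^2=a_{m-1}-\lambda_m^2,\qquad\langle r_{m-1},\hat r_m\rangle=\|\hat r_m\|^2 .$$
Hence $\|\varphi_m\|=1$ and $\langle r_{m-1},\varphi_m\rangle=\lambda_m$. As $r_m\perp f_m$, a rescaled step with $\varphi_m$ leads from $f_{m-1}$ to $f_m$.

*The selections.* For $m\ge2$, (3.7) gives
$$\langle f,\varphi_m\rangle=-\alpha(1-\sigma_m)\,a_m/a_{m-1}\in(-\alpha,0).\tag{3.11}$$
Since $\langle f,\varphi_1\rangle=\sqrt{1-a_1}>\alpha$, the first step selects $\varphi_1$ and produces $f_1$. It remains to prove that
$$|\langle r_n,\varphi_m\rangle|<\alpha a_n,\qquad n\ge1,\quad m\ne n+1 .\tag{3.12}$$

For $m=1$ this follows from $|\langle r_n,f_1\rangle|\le\eta a_n$. For $m\ge2$, put $p_m:=\sigma_m/\lambda_m=\alpha+O(a_{m-1})$. If $2\le m\le n$, then (3.10) gives $\langle r_n,\varphi_m\rangle=\eta p_ma_n$, and (3.12) holds because $\eta<1$.

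If $n<m$, then (3.10) gives
$$\langle r_n,\varphi_m\rangle=-p_ma_n+u_m-w_m\,S_n/S_{m-1},\tag{3.13}$$
where
$$u_m:=\frac{1+\eta}{\lambda_m}\bigl(a_{m-1}-(1-\sigma_m)a_m\bigr)=\bigl(\alpha(1+\eta)(1+\gamma)+o(1)\bigr)a_{m-1},$$
$$w_m:=\frac{\eta}{\lambda_m}\bigl(a_{m-1}-(1-\sigma_m)^2a_m\bigr)=\bigl(\alpha\eta(2+\gamma)+o(1)\bigr)a_{m-1}.$$
Since $S_n\le S_{m-1}$, we have the estimate from below
$$\langle r_n,\varphi_m\rangle+\alpha a_n\ge(\alpha-p_m)a_n+u_m-w_m=\bigl(\alpha(1+t)+o(1)\bigr)a_{m-1}>0 .$$
For the estimate from above, let $d_n:=\alpha a_n-\langle r_n,\varphi_m\rangle$. Then $d_{m-1}=(1-t)\alpha a_{m-1}\ge0$. For $2\le n\le m-1$,
$$d_{n-1}-d_n\ge(\alpha+p_m)\Delta_n-w_m\sigma_n\ge\alpha\eta\bigl(2t-\eta\gamma+o(1)\bigr)a_{n-1}^2>0,$$
because $\eta<t$ and $\gamma<2$. This proves (3.12).

Finally, (3.11) and (3.13) show that $\varphi_m\to-\alpha f$ weakly, and so $|f|_{\mathcal A_1}\le1/\alpha$. The opposite inequality follows from $a_1=\langle r_1,f\rangle\le\alpha a_1|f|_{\mathcal A_1}$. $\Box$

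## 4. The Partially Rescaled Pure Greedy Algorithm for Hilbert spaces

In the example above, rescaling amplifies a direction that is almost orthogonal to all the elements selected so far. Pure steps with these elements need a long time to remove it.

**Lemma 4.1.** *In the example of Theorem 3.3, for every $K\ge1$ there is a vector $z\in\operatorname{span}\{f,\varphi_1,\dots,\varphi_K\}$, orthogonal to $f,\varphi_2,\dots,\varphi_K$, such that*
$$\langle r_K,z\rangle=1,\qquad|\langle\varphi_1,z\rangle|\le2/S_K,\qquad\|z\|\le C\sqrt K .$$
*If pure steps are applied to $r_K$, with any dictionary for which $\rho(z)\le2/S_K$, then the error stays above $cK^{-1/2}$ for the first $cK^{1+2/\gamma}$ steps. The constants depend only on $\alpha$, $t$ and $a_1$.*

**Proof:** For scalars $v_1,\dots,v_K$, put $V_n:=v_1+\dots+v_n$. Since (3.9) is positive semidefinite,
$$\Bigl\|\sum_{n\le K}v_n\xi_n\Bigr\|^2\ge c_0\Bigl(a_KV_K^2+\sum_{n<K}\Delta_{n+1}V_n^2\Bigr).$$
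Summation by parts, together with $\sigma_n^2\le2\Delta_n$ and (3.6), now gives
$$\Bigl|\sum_{n\le K}v_n\frac{S_n}{S_K}\Bigr|\le|V_K|+\sum_{n<K}\sigma_{n+1}|V_n|\le C\sqrt K\,\Bigl\|\sum_{n\le K}v_n\xi_n\Bigr\| .$$
Hence there is $z\in\operatorname{span}\{\xi_1,\dots,\xi_K\}$ with $\|z\|\le C\sqrt K$ and $\langle r_n,z\rangle=S_n/S_K$ for $1\le n\le K$. It is orthogonal to $f$ and, by (3.10), to $\varphi_2,\dots,\varphi_K$. Also $|\langle\varphi_1,z\rangle|=1/(S_K\|f_1\|)\le2/S_K$.

The coefficients of $j$ pure steps from $r_K$ have absolute sum at most $\sqrt{ja_K}$. The resulting residual $r$ therefore satisfies
$$\langle r,z\rangle\ge1-2S_K^{-1}\sqrt{ja_K}\ge\tfrac12\qquad\text{for }\ j\le\frac{S_K^2}{16a_K}\asymp K^{1+2/\gamma}.$$
For these $j$ we have $\|r\|\ge1/(2\|z\|)$. $\Box$

Let $E_m(\alpha,t)$ be the supremum of $e_m$ over all dictionaries, all $f$ with $\|f\|=1$ and $|f|_{\mathcal A_1}\le1/\alpha$, all sets $\mathcal S=\{1,\dots,K\}$ with $K\ge0$, and all realizations.

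**Theorem 4.2.** *If $\gamma=t(1+\alpha^2)<\nu_t$, then*
$$E_m(\alpha,t)\asymp m^{-\beta(\gamma)} .$$
*If $\gamma\ge\nu_t$, then $E_m(\alpha,t)\le Cm^{-\beta(\nu)}$ for every $\nu\in(0,\nu_t)$.*

For $t=1$, the first case is $\alpha<\sqrt{\nu_1-1}=0.390\ldots$, and we obtain (1.1).

**Proof:** For the upper estimates, let $0<\nu\le\gamma$ and $\nu<\nu_t$. We need only consider indices at which the residual is nonzero. By Theorem 3.2,
$$|r_K|_{\mathcal A_1}\le1/\alpha+L_K\le Ca_K^{-1/\nu}.$$
Lemma 2.3, started at $r_K$, then gives $|r_n|_{\mathcal A_1}\le Ca_n^{-1/\nu}$ for all $n\ge K$. Since $a_n\le\rho(r_n)|r_n|_{\mathcal A_1}$, we obtain
$$\rho(r_n)\ge c\,a_n^{1+1/\nu}.$$
For $n<K$ the same inequality follows from (3.1). Hence $a_{n+1}\le a_n(1-ca_n^{1+2/\nu})$ for all $n$, and Lemma 2.2 yields $e_m\le Cm^{-\beta(\nu)}$.

For the lower estimate, take the example of Theorem 3.3 and a unit vector $g$ orthogonal to its space. Consider, in its span, the dictionary
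$$\{\varphi_1,\dots,\varphi_K,\psi_+,\psi_-\},\qquad\psi_\pm:=\alpha f\pm\sqrt{1-\alpha^2}\,g .\tag{4.1}$$
Then $f=(\psi_++\psi_-)/(2\alpha)$, and so $|f|_{\mathcal A_1}\le1/\alpha$. Since $\langle r_n,\psi_\pm\rangle=\alpha a_n$, the first $K$ steps of the example remain admissible.

As $z\perp\psi_\pm$, Lemma 4.1 gives $e_m\ge cK^{-1/2}$ for all $m\le cK^{1+2/\gamma}$. It remains to choose $K\asymp m^{\gamma/(2+\gamma)}$. $\Box$

When $t=1$, the elements $\psi_\pm$ tie with the selected ones. Replacing $\alpha$ in (4.1) by a slightly smaller number removes these ties and changes only the bound on $|f|_{\mathcal A_1}$.

The dictionary in this proof depends on $m$. We now show that a single example can lose the rate infinitely often.

**Theorem 4.3.** *For all $\alpha$ and $t$ there are a dictionary $\mathcal D$, a set $\mathcal S$, and a linear combination $f$ of two elements of $\mathcal D$, with $\|f\|=1$ and $|f|_{\mathcal A_1}\le1/\alpha$, such that some realization satisfies*
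$$\limsup_{m\to\infty}m^{b}e_m=\infty\qquad\text{for every }b>\beta(\gamma).$$

**Proof:** Fix numbers $1=\alpha_0>\alpha_1>\cdots$ tending to $\alpha$, and put $\gamma_j:=t(1+\alpha_j^2)$. We construct increasing finite dictionaries $\mathcal D_j$, with spans $H_j$, and unit vectors $v_j\in H_j$ with $|v_j|_{\mathcal A_1(\mathcal D_j)}\le1/\alpha_j$. With them we construct a finite run of the algorithm on $v_j$ that ends with zero residual. Each run will begin with the selections and rescaling steps of the previous one. We start with $\mathcal D_0=\{v_0\}$ and a run of one step.

*Attaching a new example.* Given stage $j$, take the example of Theorem 3.3 with parameter $\alpha_{j+1}$ and a small $a_1$, together with the vectors $\psi_\pm$ from (4.1). Place it so that $\varphi_1=v_j$ and the orthogonal complement of $\varphi_1$ in its space is orthogonal to $H_j$. Its target is
$$v_{j+1}:=\sqrt{1-a_1}\,v_j+r_1,\qquad r_1\perp H_j .$$
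Adjoin $\varphi_2,\dots,\varphi_K,\psi_\pm$ to $\mathcal D_j$, where $K$ will be large.

The old selections, applied to $v_{j+1}$, produce the residuals $\sqrt{1-a_1}\,r+r_1$, where $r$ runs over the old residuals. By (3.11) and (4.1), each new element projects onto $H_j$ as $\kappa v_j$ with $|\kappa|\le\alpha_{j+1}+o(1)$. Its inner product with such a residual is therefore, in absolute value, at most
$$\frac{\alpha_{j+1}}{\alpha_j}\max_{\varphi\in\mathcal D_j}|\langle r,\varphi\rangle|+o(1),\qquad a_1\to0,$$
uniformly in $K$. The old run is finite, so we can fix $a_1$ for which it remains admissible and $\|v_{j+1}-v_j\|\le4^{-j-1}$. It now ends at the approximant $f_1$ of the example.

For every $x$ in the space of the example and every $\varphi\in\mathcal D_j$, we have $|\langle x,\varphi\rangle|\le|\langle x,\varphi_1\rangle|$. Hence we may continue with the rescaled steps $2,\dots,K$ of the example, and Lemma 4.1 applies to the pure steps that follow. In the rest of this stage, constants may depend on everything fixed so far, but not on $K$.

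*Ending the run.* During $cK^{1+2/\gamma_{j+1}}$ pure steps the error stays above $cK^{-1/2}$, while the squares of the coefficients sum to at most $C/K$. Thus, for some integer $N\asymp K^{1+2/\gamma_{j+1}}$, one of these residuals satisfies
$$\rho(r)\le N^{-1/2}\|r\| .$$
Let $r^*$ be the first residual of the whole run with this property, and cut the run there. Then $\|r^*\|\ge cK^{-1/2}$, and for large $K$ the old run is not affected by the cut.

Adjoin orthonormal vectors $\chi_1,\dots,\chi_N$ whose projections onto the space built so far all equal $N^{-1/2}r^*/\|r^*\|$. To obtain them, identify the unit vector $N^{-1/2}(1,\dots,1)\in\mathbb R^N$ with $r^*/\|r^*\|$ and take its complement orthogonal to that space. This defines $\mathcal D_{j+1}$. By the choice of $r^*$, all earlier steps remain admissible.

We finish with $N$ pure steps, selecting $\chi_1,\dots,\chi_N$. After $i$ of them the residual is
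$$N^{-1/2}\|r^*\|\sum_{l>i}\chi_l ,$$
and its projection onto the earlier space is $(1-i/N)r^*$. So these steps are admissible, and they end with zero residual.

After $\lfloor N/2\rfloor$ of them we are at a step $m_{j+1}\ge N/2$, and the error is at least
$$\|r^*\|/2\ge c\,m_{j+1}^{-\beta(\gamma_{j+1})} .$$
We choose $K$ so large that this exceeds $m_{j+1}^{-\beta(\gamma_{j+1})-1/(j+1)}$.

*The limit.* Let $f:=\lim v_j$ and $\mathcal D:=\bigcup\mathcal D_j$. Then $\|f\|=1$ and $|f|_{\mathcal A_1}\le1/\alpha$. The projection of $f$ onto $H_j$ is $\kappa_jv_j$ with $\kappa_j\ge1/2$.

For a fixed step and a fixed competing element, the selection inequality holds for all $v_j$ with large $j$, and hence for $f$. We thus obtain a realization for $f$ with $e_{m_j}\ge m_j^{-\beta(\gamma)-o(1)}$ as $j\to\infty$.

Finally, adjoin $\alpha f\pm\sqrt{1-\alpha^2}\,g$, where $g$ is a new orthogonal unit vector. This makes $f$ a combination of two elements. The realization is preserved because $\alpha|\langle r,f\rangle|\le\rho(r)$. $\Box$

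For example, $t=1$ and $\alpha=1/3$ give $\beta(\gamma)=5/28=0.178\ldots$, which is below the exponent guaranteed for the **PGA**. We have not determined the worst exponent over all sets $\mathcal S$; Theorem 4.2 does so only for initial segments.

**Remark 4.4.** The loss in Theorem 4.2 is due to the factors $s_m>1$. Suppose that $\min\{s_m,1\}$ is used in place of $s_m$. Then $\langle r_m,f_m\rangle\ge0$ at the rescaled steps, so the inequalities $\mu_{m+1}\ge t\alpha a_m$ and $\Delta_m\ge\mu_m^2$ persist. They give the rate $m^{-1/2}$ and
$$L_m\le\sum_{k\le m}\mu_k\le(t\alpha)^{-1}\log(1/a_m).$$
The proof of Theorem 4.2 then yields $e_m\le Cm^{-\beta(\nu)}$ for all $\alpha$ and all $\nu<\nu_t$, whenever the rescaling is switched off.

## 5. The Banach space case

Let $X$ have modulus of smoothness at most $\Gamma u^q$, where $1<q\le2$, and put $q':=q/(q-1)$. Denote by $F_m$ the norming functional of $r_m$. The weak rescaled algorithm of [7] selects $\varphi_m$ with $|F_{m-1}(\varphi_m)|\ge t\sup_{\varphi\in\mathcal D}|F_{m-1}(\varphi)|$. It takes $\lambda_m$ with the sign of $F_{m-1}(\varphi_m)$ and with absolute value
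$$\mu_m=e_{m-1}\bigl(|F_{m-1}(\varphi_m)|/(2\Gamma q)\bigr)^{1/(q-1)},$$
and it chooses $s_m$ to minimize $\|f-s\hat f_m\|$.

Let $M:=|f|_{\mathcal A_1}$. Theorem 6.1 of [7] and its proof give $e_m\to0$ and
$$e_{m-1}-e_m\ge\frac{\mu_m}{q'}\,|F_{m-1}(\varphi_m)|,\qquad|F_{m-1}(\varphi_m)|\ge\frac{t\,e_{m-1}}M .\tag{5.1}$$
The following bound does not depend on $q$ or $\Gamma$. We do not claim that it is sharp.

**Theorem 5.1.** *For every $f\in\mathcal A_1(\mathcal D)\subset X$, this algorithm satisfies $L_m\le m^{1/t+o(1)}$ as $m\to\infty$.*

**Proof:** We may assume that the algorithm does not terminate. Here the constants may depend on the realization. By (5.1),
$$\mu_k\le\frac{q'M}t\,\frac{e_{k-1}-e_k}{e_{k-1}},\qquad\mu_k^q\le Ce_{k-1}^{q-1}(e_{k-1}-e_k).$$
We use the first inequality while $e_{k-1}\ge m^{-1/q'}$. For the remaining $k\le m$ we use the second one and Hölder's inequality. This gives
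$$\Lambda_m:=\sum_{k\le m}\mu_k\le\frac Mt\log m+C .$$

Given $\varepsilon>0$, the Hahn–Banach theorem provides $y\in X^*$ with $|y|\le1$ on $\mathcal D$ and $y(f)>M/(1+\varepsilon)$. For large $k$ we have $y(f_{k-1})-\mu_k\ge M/(1+\varepsilon)$. The identity $y(f_k)=s_k\bigl(y(f_{k-1})+\lambda_ky(\varphi_k)\bigr)$ then implies
$$0<s_k\le\frac{y(f_k)}{y(f_{k-1})}\exp\Bigl(\frac{(1+\varepsilon)\mu_k}M\Bigr).$$
The quotients telescope, and we obtain
$$L_m\le C_\varepsilon\Lambda_m\,e^{(1+\varepsilon)\Lambda_m/M}\le C_\varepsilon\,m^{(1+\varepsilon)/t}\log(m+1).\qquad\Box$$

## References

1. A. Dereventsov, V. Temlyakov, *A unified way of analyzing some greedy algorithms*, arXiv:1801.06198.
2. R. DeVore, V. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. 5 (1996), 173–187.
3. J. Klusowski, J. Siegel, *Sharp convergence rates for matching pursuit*, arXiv:2307.07679.
4. S. Konyagin, V. Temlyakov, *Rate of convergence of pure greedy algorithm*, East J. Approx. 5 (1999), 493–499.
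5. E. Livshits, *Lower bounds for the rate of convergence of greedy algorithms*, Izv. Math. 73 (2009), 1197–1215.
6. E. Livshitz, V. Temlyakov, *Two lower estimates in greedy approximation*, Constr. Approx. 19 (2003), 509–523.
7. G. Petrova, *Rescaled Pure Greedy Algorithm for Hilbert and Banach spaces*, arXiv:1505.03604.
8. J. Siegel, J. Xu, *Optimal convergence rates for the orthogonal greedy algorithm*, IEEE Trans. Inform. Theory 68 (2022), 3354–3361.
9. A. Sil'nichenko, *Rate of convergence of greedy algorithms*, Math. Notes 76 (2004), 582–586.
10. V. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. 12 (2000), 213–227.
11. V. Temlyakov, *On the rate of convergence of greedy algorithms*, arXiv:2304.06423.
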